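# An Area Law for Overfitting along the Regularization Path of Two-Part-Code MDL

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each value of the regularization parameter $\lambda$, Zhu and Srebro (2025) determined the worst-case limiting error of two-part-code Minimum Description Length (MDL) in binary classification. Their hard problem changes with $\lambda$. We ask which error curves, as functions of $\lambda$, can be produced by one prior and one distribution. When the sample size grows along a subsequence, we characterize the possible training and test curves completely. When the limit is taken over all sample sizes, a further constraint appears: the area under the excess error curve is at most a constant times the entropy of the noise level, although the area under the worst-case curve is infinite. The limiting excess error of a fixed problem is $o(1/\lambda)$, against a worst case of order $1/\lambda$. For large $\lambda$ we find the sharp area constant, show that limiting curves are approximately nonincreasing, and realize exactly every nonincreasing curve within the area budget.

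## 1 Introduction

We study the regularized two-part-code MDL rule for binary classification,
$$
\mathrm{MDL}_\lambda(S)=\arg\min_h\ \lambda\ln\frac1{\pi(h)}+\ln\binom{m}{mL_S(h)},\tag{1}
$$
where $\pi$ is a prior over predictors and $L_S(h)$ is the training error on a sample $S$ of size $m$. Section 2 gives the full definition.

Grünwald and Langford (2007) showed that the error of $\mathrm{MDL}_1$ need not converge to the best available error $L^*$. Zhu and Srebro (2025) found the exact worst-case limiting error $\ell_\lambda(L^*)$ for every $\lambda$, and Zhu, Ohannessian and Srebro (2026) showed that the same function governs a PAC-Bayes version of the rule. For large $\lambda$,
$$
\ell_\lambda(L^*)-L^*\sim\frac a\lambda,\qquad a=\tfrac12L^*(1-L^*)\ln\frac{1-L^*}{L^*}.
$$

In these results the prior and distribution are chosen after $\lambda$, so $\ell_\lambda$ is the upper envelope of many regularization curves. Someone who varies $\lambda$ on a given problem sees only one of them. What can that curve look like? Can it follow the envelope, or a constant fraction of it? Does overfitting at one value of $\lambda$ limit overfitting at the others?

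We obtain the following answers.

- Along subsequences of sample sizes, a single inequality characterizes the possible pairs of training and test curves (Theorem 3.1). A curve touches the envelope at most once. Over a long range of $\lambda$ it can sustain half of the worst-case excess error, and no more (Corollary 3.2).
- Limits over all sample sizes obey an *area law*. The excess error, integrated over $0<\lambda<\infty$, is at most an absolute constant times the binary entropy $H(L^*)$. The area available at large $\lambda$ is asymptotically $a$, and the excess error is $o(1/\lambda)$ (Theorem 3.3).
- For large $\lambda$, every limiting curve is approximately nonincreasing (Theorem 3.4). Every nonincreasing curve within the area budget occurs (Theorem 3.5).
- For small $\lambda$, a limiting curve can rise and fall any number of times (Proposition 3.6).

The area law comes from comparing different sample sizes. Along a parabola $m=n\lambda^2$, the rule behaves like one fixed Gaussian selection problem, in which $\lambda$ is the price of excess error. The excess error is then approximately minus the derivative of a convex function with values in $[0,a]$.

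Work on a specific prior, such as that of Manoj and Srebro (2023) on shortest programs, improves on the worst case by using the structure of that prior. Our upper bounds hold for every discrete prior and every distribution.

## 2 Formal Setup

A *problem* consists of a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$ and a prior $\pi>0$ on a countable set $\mathcal H$ of predictors, with $\sum_h\pi(h)\le1$. We write $|h|=-\ln\pi(h)$, and denote the population error by $L(h)$. The *noise level* is $L^*=\inf_{h\in\mathcal H}L(h)$, and we assume $0<L^*<1/2$. In our constructions the infimum is attained by a predictor of prior mass $1/2$.

Given $S\sim\mathcal D^m$, the rule $\mathrm{MDL}_\lambda$ minimizes (1) over the *feasible* predictors, those with $L_S(h)\le1/2$. A fixed enumeration breaks ties and supplies an output if no predictor is feasible. The objective in (1), divided by $m$, is within $\ln(m+1)/m$ of the *score*
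$$
s_\lambda(h)=\lambda|h|/m+H(L_S(h)).
$$
We use nothing else about the objective. Put
$$
p_m(\lambda)=\mathbb E\,L_S(\mathrm{MDL}_\lambda(S)),\qquad q_m(\lambda)=\mathbb E\,L(\mathrm{MDL}_\lambda(S)),\qquad e_m(\lambda)=q_m(\lambda)-L^*.
$$
We call $(p,q)$ a *subsequential pair* of the problem if $(p_{m_j},q_{m_j})\to(p,q)$ almost everywhere along some $m_j\to\infty$. We call $q$ its *limiting curve* if $q_m\to q$ almost everywhere along all $m$.

The worst-case curve of Zhu and Srebro is $\ell_\lambda(L^*)=Q_\lambda^{-1}(H(L^*))$, where
$$
Q_\lambda(q)=\min_{0\le p\le1/2}\ \lambda\,\mathrm{KL}(p\|q)+H(p).
$$
This function is continuous and strictly increasing in $q\in[0,1)$, and nondecreasing in $\lambda$.

We use two consequences of binomial tail bounds (Zhu and Srebro, 2025, Section 5 and Appendix C).

**(F1)** If $\sum_hw(h)\le1$, then with probability at least $1-1/(m+1)$, every $h$ satisfies
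$$m\,\mathrm{KL}(L_S(h)\|L(h))\le\ln(1/w(h))+2\ln(m+1).$$
Unless stated otherwise we take $w=\pi$.

**(F2)** For $0<p<q<1$, the minimum of $\lceil e^{m\mathrm{KL}(p\|q)}\rceil$ independent copies of $\mathrm{Bin}(m,q)/m$ converges to $p$ in probability.

**Notation.** Binary entropy $H$ and binary divergence $\mathrm{KL}$ are in nats; the base does not affect the rule. The letter $C$ denotes absolute constants, and $o_P(1)$ denotes a term tending to zero in probability. We set
$$
\kappa=H'(L^*)=\ln\frac{1-L^*}{L^*},\quad \sigma^2=L^*(1-L^*),\quad a=\frac{\kappa\sigma^2}2,\quad \Lambda_0=64(1+\kappa),\quad \delta(\lambda)=\Big(\frac{1+\kappa}\lambda\Big)^{1/6}.
$$
Then $\delta(\lambda)\le1/2$ for $\lambda\ge\Lambda_0$. Also $\kappa L^*\le4a$ and $a\le(1+\kappa)L^*\le H(L^*)$.

## 3 Main Results

Call a pair of functions $(p,q)$ on $(0,\infty)$ *admissible* if $p$ is nondecreasing, $q$ is measurable, $0\le p\le L^*\le q<1$, and for almost every $\lambda$,
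$$
\lambda\,\mathrm{KL}(p(\lambda)\|q(\lambda))+H(p(\lambda))\ \le\ \lambda\int_\lambda^\infty\frac{H(p(\mu))}{\mu^2}\,d\mu.\tag{2}
$$
With $H(L^*)$ on the right, this is the inequality that defines $\ell_\lambda$. In (2), that constant is replaced by an average of the training entropy over the rest of the path.

**Theorem 3.1 (All Subsequential Curves).** *Every subsequential pair of a problem with noise level $L^*$ agrees almost everywhere with an admissible pair. Conversely, there is one problem with noise level $L^*$ that has every admissible pair as a subsequential pair.*

**Corollary 3.2.**

1. *If $q_{m_j}(\lambda_0)\to\ell_{\lambda_0}(L^*)$ along some $m_j\to\infty$, then $q_{m_j}(\lambda)\to L^*$ for every $\lambda>\lambda_0$.*
2. *Every admissible pair satisfies $\int_0^\Lambda(q-L^*)\,d\lambda\le\frac a2\ln\Lambda+O(1)$ as $\Lambda\to\infty$. Some admissible pair has $q(\lambda)=L^*+\frac a{2\lambda}+O(\lambda^{-2})$. The implied constants depend only on $L^*$.*

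A subsequential curve can therefore have infinite area. Our main result is that a limiting curve cannot. We state it for $\underline e(\lambda)=\liminf_me_m(\lambda)$, so that no convergence assumption is needed.

**Theorem 3.3 (Area Law).** *For every problem, $\underline e(\lambda)=o(1/\lambda)$ as $\lambda\to\infty$, and*
$$
\int_0^\infty\underline e(\lambda)\,d\lambda\le C\,H(L^*),\tag{3}
$$
$$
\Lambda\,\underline e(\Lambda)+\int_\Lambda^\infty\underline e(\lambda)\,d\lambda\le a\,(1+C\delta(\Lambda))\qquad\text{for all }\Lambda\ge\Lambda_0.\tag{4}
$$
*The area is also bounded on logarithmic average over sample sizes. For every finite $\Lambda$,*
$$
\limsup_{M\to\infty}\frac1{\ln M}\sum_{m\le M}\frac1m\int_0^\Lambda e_m(\lambda)\,d\lambda\le C\,H(L^*).\tag{5}
$$

For large $\lambda$, these bounds follow from a description of the shape of the curve.

**Theorem 3.4 (Shape of the Tail).** *Fix a problem. Every sequence of reals tending to infinity has a subsequence $(n_j)$ for which there is a nonincreasing $f\ge0$ with $\int_0^\infty f\le a$ and the following property. For each $\lambda\ge\Lambda_0$, with $\delta=\delta(\lambda)$, every limit point $e$ of $e_{\lceil n_j\lambda^2\rceil}(\lambda)$ satisfies*
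$$
f((1+\delta)\lambda)-\frac{Ca\delta}\lambda\ \le\ e\ \le\ f((1-\delta)\lambda)+\frac{Ca\delta}\lambda.\tag{6}
$$
*In particular, (6) holds for $e=\lim_me_m(\lambda)$ whenever this limit exists.*

Conversely, monotonicity and the area budget are sufficient.

**Theorem 3.5 (Every Tail within the Budget Occurs).** *There is an absolute constant $C_1$ such that the following holds. Let $\Lambda\ge C_1(1+\kappa)$, and let $f:[\Lambda,\infty)\to[0,\infty)$ be nonincreasing with*
$$
\Lambda f(\Lambda)+\int_\Lambda^\infty f\le a\Big(1-\frac{C_1(1+\kappa)}\Lambda\Big).\tag{7}
$$
*Then some problem with noise level $L^*$ has $\lim_me_m(\lambda)=f(\lambda)$ at every continuity point $\lambda>\Lambda$ of $f$.*

The constant $a$ in (4) is therefore sharp. It also follows that a continuous nonincreasing function $f\ge0$ is, for all large $\lambda$, the limiting excess error of some problem **if and only if it is integrable at infinity**. For example, $1/(\lambda\ln^2\lambda)$ occurs and $1/(\lambda\ln\lambda)$ does not.

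Monotonicity does not extend to the whole path.

**Proposition 3.6 (Multiple Descent).** *For any $q_1,\dots,q_k\in[L^*,1)$ there are a problem with noise level $L^*$ and parameters $\lambda_1<\dots<\lambda_k$ such that the expected error of $\mathrm{MDL}_{\lambda_i}$ converges to $q_i$ for each $i$.*

**Relationship with earlier work.** Theorem 3.1 is in the spirit of Vereshchagin and Vitányi (2004), who determined the possible shapes of Kolmogorov's structure function. Chen, Min, Belkin and Karbasi (2021) designed generalization curves for linear regression as the dimension varies. The integral in (2) comes from an envelope argument of the kind treated by Milgrom and Segal (2002).

The improvement from $O(1/\lambda)$ to $o(1/\lambda)$ resembles the $o(m^{-1/2})$ rates for fixed distributions of Hanneke and Xu (2025) and Hanneke and Moran (2026). Those results concern the speed at which the excess error vanishes with $m$. Ours concern the error that remains after $m\to\infty$.

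Our constructions are built from the independent-feature problems of Grünwald and Langford and of Zhu and Srebro. Our Gaussian comparison uses Lindeberg's method with a smoothed maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013).

## 4 The Tempering Function for Large $\lambda$

We will repeatedly use
$$
H(p)=H(L^*)+\kappa(p-L^*)-\mathrm{KL}(p\|L^*),\tag{8}
$$
and, for $p\le q$,
$$
\mathrm{KL}(p\|q)=\int_p^q\frac{t-p}{t(1-t)}\,dt\ge\frac{(q-p)^2}{2q}.\tag{9}
$$

**Lemma 4.1.** *Suppose $\lambda\ge\Lambda_0$, $p\le1/2$, $q\ge L^*$ and $\lambda\mathrm{KL}(p\|q)+H(p)\le H(L^*)$. Then*
$$
p\le L^*\le q<2L^*,\qquad q-p\le3\kappa L^*/\lambda,\qquad \mathrm{KL}(p\|L^*)\le3\kappa^2L^*/\lambda^2.
$$

*Proof.* From $H(p)\le H(L^*)$ we get $p\le L^*$, so $\mathrm{KL}(p\|L^*)\le\mathrm{KL}(p\|q)$. By (8), $(\lambda-1)\mathrm{KL}(p\|q)\le\kappa(q-p)$. By (9), $q-p\le2\kappa q/(\lambda-1)\le q/32$, and hence $q\le\frac{32}{31}L^*$. Substitute this back and use $\lambda-1\ge\frac{63}{64}\lambda$. ∎

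For $0<q<1/2$ and $0<x<1$, write
$$
K(q,x)=Q_{1/x}(q),\qquad \gamma(q,x)=-x\,\partial_xK(q,x).
$$
The following calculus facts are proved in Appendix A.

**Lemma 4.2.** *The function $K$ is smooth, and:*

1. *$\gamma>0$, $K(q,0+)=H(q)$, and $0<\partial_qK\le H'(q)/(1-x)$.*
2. *If $q'<q$ and $K(q',x')=K(q,x)$, then $\gamma(q',x')<\gamma(q,x)$.*
3. *If $q\ge L^*$ and $x\le1/\Lambda_0$, then each of $\gamma(q,x)$ and $H(q)-K(q,x)$ equals $\frac x2H'(q)^2q(1-q)$ times a factor in $[e^{-2\kappa x},(1-x)^{-3}]$.*

**Comparison with Zhu and Srebro.** Part 3 with $q=\ell_\lambda(L^*)$ gives $\ell_\lambda(L^*)=L^*+a/\lambda+O(\lambda^{-2})$. For fixed $L^*$ and large $\Lambda$, the three kinds of curve compare as follows.

| Curve | Largest area of excess error over $(0,\Lambda)$ |
|---|---|
| Envelope $\ell_\lambda$ | $a\ln\Lambda+O(1)$ |
| One problem, a subsequence of sample sizes | $\frac a2\ln\Lambda+O(1)$ |
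| One problem, all sample sizes | $\Theta(H(L^*))$ |

The lower bound in the last row follows from their construction (their Section 6.1) with bad predictors of error $3/4$. Its limiting error is $3/4$ for all $\lambda<H(L^*)/\ln4$, so its area is at least $H(L^*)/(4\ln4)$. Thus (3) is tight up to the absolute constant at every noise level.

## 5 Constraints along the Path and Proof of Upper Bounds

Throughout this section the problem is fixed and $\hat h=\mathrm{MDL}_\lambda(S)$.

### 5.1 One sample size (necessity in Theorem 3.1, and Corollary 3.2)

**Lemma 5.1.** *Every sequence of sample sizes tending to infinity has a subsequence along which the following holds, for some concave nondecreasing $F:(0,\infty)\to[0,H(L^*)]$. For every $\lambda$, $s_\lambda(\hat h)\to F(\lambda)$ in probability. Wherever $F$ is differentiable, $p_m(\lambda)$ converges to some $p(\lambda)\le L^*$, and*
$$
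H(p(\lambda))=F(\lambda)-\lambda F'(\lambda),\qquad \mathrm{KL}\big(p(\lambda)\,\|\,\limsup q_m(\lambda)\big)\le F'(\lambda).\tag{10}
$$

*Proof.* Let
$$F_m(\lambda)=\inf_h\big[\lambda|h|/m+H(\min\{L_S(h),1/2\})\big].$$
This is concave and nondecreasing in $\lambda$, and bounded on bounded intervals uniformly in $m$ and $S$. Fixed predictors with error close to $L^*$ show that $F_m(\lambda)\le H(L^*)+o_P(1)$. Infeasible predictors contribute at least $\ln2>H(L^*)$, so $s_\lambda(\hat h)=F_m(\lambda)+o_P(1)$.

Changing one example changes $F_m(\lambda)$ by at most $H(1/m)$ when $m\ge2$. By McDiarmid's inequality, $F_m(\lambda)-\mathbb EF_m(\lambda)=o_P(1)$. By Helly's selection theorem, $\mathbb EF_m$ converges pointwise along a subsequence. Let $F$ be the limit.

For every $\mu$, with probability tending to one,
$$F_m(\mu)\le s_\lambda(\hat h)+(\mu-\lambda)|\hat h|/m.$$
Taking $\mu$ close to $\lambda$ on either side shows that $|\hat h|/m\to F'(\lambda)$ in probability wherever the derivative exists. Hence $H(L_S(\hat h))\to F(\lambda)-\lambda F'(\lambda)\le H(L^*)$, which gives the convergence of $L_S(\hat h)$ and the first part of (10).

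Let $q^+$ be the largest number with $\mathrm{KL}(p(\lambda)\|q^+)\le F'(\lambda)$. By (F1), $L(\hat h)\le q^++o_P(1)$. So $p(\lambda)\le L^*\le\limsup q_m(\lambda)\le q^+$, which gives the second part. ∎

*Proof of necessity in Theorem 3.1.* Apply Lemma 5.1 to the given sample sizes. By concavity, $F-\lambda F'$ is nondecreasing, and so is $p$. Also $(F/\lambda)'=-H(p)/\lambda^2$ almost everywhere, and $F/\lambda\to0$ at infinity. So $F(\lambda)$ is the right side of (2), and (10) gives (2). ∎

*Proof of Corollary 3.2.* (1) Apply Lemma 5.1 to any subsequence of $(m_j)$. At $\lambda_0$, (F1) gives $Q_{\lambda_0}(L(\hat h))\le F(\lambda_0)+o_P(1)$. The hypothesis therefore forces $F(\lambda_0)=H(L^*)$. Then $F$ is constant on $[\lambda_0,\infty)$, and (10) gives $q_m(\lambda)\to L^*$ for every $\lambda>\lambda_0$. The subsequence was arbitrary, so the claim follows.

(2) Let $F$ be the right side of (2), and put $G=H(L^*)-F$ and $g=q-p$. Almost everywhere, $H(p)=F-\lambda F'$, and (2) reads $\mathrm{KL}(p\|q)\le F'$. Lemma 4.1 gives $g=O(1/\lambda)$ and $0\le G\le H(L^*)-H(p)=O(1/\lambda)$. By (8) and (9),
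$$
\kappa(L^*-p)=(\lambda G)'+2\lambda F'+O(\lambda^{-2}),\qquad F'\ge\frac{g^2}{2\sigma^2}-O(\lambda^{-3}).
$$
Therefore
$$
q-L^*\le g-\frac{\lambda g^2}{2a}-\frac{(\lambda G)'}\kappa+O(\lambda^{-2})\le\frac a{2\lambda}-\frac{(\lambda G)'}\kappa+O(\lambda^{-2}).
$$
Integrating from $\Lambda_0$ proves the upper bound, since $\lambda G$ is bounded.

For the example, take $p(\lambda)=L^*-a/(2\max\{\lambda,\lambda_1\})$ with $\lambda_1$ large, and define $q\ge p$ by equality in (2). For $\lambda\ge\lambda_1$ we have $F'=\kappa a/(4\lambda^2)+O(\lambda^{-3})$, so $g=a/\lambda+O(\lambda^{-2})$. This gives the stated expansion and $q>L^*$. Both functions are constant on $(0,\lambda_1]$, so the pair is admissible. ∎

### 5.2 Comparing sample sizes (proof of Theorem 3.4)

Let $A=\{h:L(h)\le2L^*\}$ and $u(h)=L(h)-L^*$. Put $\xi_i(h)=L(h)-\mathbf 1\{h(x_i)\ne y_i\}$, and let $(Z(h))_{h\in A}$ be the centered Gaussian process with the covariance of $\xi_1$. The next lemma is proved in Appendix B.

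**Lemma 5.2.** *For $0<\eta\le1$ and $b:A\to[0,\infty)$, the quantities*
$$
\mathbb E\sup_{h\in A}\Big[\eta\sum_{i\le m}\xi_i(h)-b(h)-|h|\Big]\quad\text{and}\quad\mathbb E\sup_{h\in A}\big[\eta\sqrt m\,Z(h)-b(h)-|h|\big]
$$
*differ by at most $Cm\eta^{7/3}L^*+\inf_{h\in A}(b(h)+|h|)$.*

For real $n\ge1$ and $\mu\ge\kappa/2$, define the potential
$$
\varphi_n(\mu)=\mathbb E\sup_{h\in A}\Big[\frac{Z(h)}{\sqrt n}-\mu\,u(h)-\frac{|h|}{\kappa n}\Big].
$$
It is convex, nonincreasing and 1-Lipschitz in $\mu$. The main step is to show that it is bounded, and that minus the excess error at sample size $n\lambda^2$ is an approximate subgradient at $\lambda$.

**Lemma 5.3.** *Fix $\mu\ge\kappa/2$ and $\lambda\ge\Lambda_0$. As $n\to\infty$, we have $-o(1)\le\varphi_n(\mu)\le a$ and*
$$
(\lambda-\mu)\,e_{\lceil n\lambda^2\rceil}(\lambda)\le\varphi_n(\mu)-\varphi_n(\lambda)+Ca\,\delta(\lambda)^2+o(1).\tag{11}
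$$

*Proof.* **Step 1: the range of the potential.** For the lower bound, evaluate at a fixed $h$ with $u(h)$ arbitrarily small. For the upper bound, $\operatorname{Var}Z(h)=L(h)(1-L(h))\le\sigma^2+u(h)$. Bounding the supremum by a log-sum-exp and applying Jensen's inequality gives
$$
\kappa n\,\varphi_n(\mu)\le\ln\sum_{h\in A}\pi(h)\exp\Big(\frac{\kappa^2n}2(\sigma^2+u(h))-\kappa n\mu\,u(h)\Big)\le\kappa na.
$$

**Step 2: linearizing the objective.** Put $m=\lceil n\lambda^2\rceil$ and $n'=m/\lambda^2$. By (8),
$$
R(h):=\lambda(L^*-L_S(h))-\frac{|h|}{\kappa n'}=\frac\lambda\kappa\Big(H(L^*)-s_\lambda(h)-\mathrm{KL}(L_S(h)\|L^*)\Big).
$$
Since $\hat h$ minimizes the score up to $o(1)$, every feasible $h$ satisfies
$$
R(h)\le R(\hat h)+\frac\lambda\kappa\mathrm{KL}(L_S(\hat h)\|L^*)+o(1).\tag{12}
$$
An infeasible $h$ has $R(h)\le\lambda(L^*-1/2)$. With probability tending to one, a fixed predictor of error less than $1/2$ is feasible and has a larger value of $R$. On that event (12) holds for all $h$.

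By (F1),
$$\lambda\mathrm{KL}(L_S(\hat h)\|L(\hat h))+H(L_S(\hat h))\le s_\lambda(\hat h)+o_P(1)\le H(L^*)+o_P(1).$$
The left side is a lower semicontinuous function of $(L_S(\hat h),L(\hat h))$ on the compact set $[0,\frac12]\times[L^*,1]$. This pair is therefore within $o_P(1)$ of the set described in Lemma 4.1. Hence, with probability tending to one,
$$
\hat h\in A\qquad\text{and}\qquad R(\hat h)\ge\sup_{h\in A}R(h)-4\kappa L^*/\lambda.\tag{13}
$$

**Step 3: changing the price of excess error.** Let
$$
X(\mu)=\sup_{h\in A}\big[R(h)+(\lambda-\mu)u(h)\big]=\frac1{\kappa n'}\sup_{h\in A}\Big[\frac\kappa\lambda\sum_{i\le m}\xi_i(h)-\kappa n'\mu\,u(h)-|h|\Big].
$$
On the event (13), evaluating at $\hat h$ gives
$$(\lambda-\mu)u(\hat h)\le X(\mu)-X(\lambda)+4\kappa L^*/\lambda.$$
All terms are bounded uniformly in $n$ and $S$, so this holds in expectation up to $o(1)$.

Apply Lemma 5.2 with $\eta=\kappa/\lambda$ and $b=\kappa n'\mu u$. Here $m\eta^2=\kappa^2n'$, and $\inf(b(h)+|h|)=o(n')$ because $\inf u=0$. Thus
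$$
|\mathbb EX(\mu)-\varphi_{n'}(\mu)|\le C\kappa L^*(\kappa/\lambda)^{1/3}+o(1),
$$
and the same holds at $\mu=\lambda$. Both $(\kappa/\lambda)^{1/3}$ and $1/\lambda$ are at most $\delta(\lambda)^2$, and $\kappa L^*\le4a$. This proves (11) with $\varphi_{n'}$ in place of $\varphi_n$.

**Step 4: rounding.** For $\alpha,\beta>0$ let
$$\Phi_n(\alpha,\beta)=\mathbb E\sup_{h\in A}\big[\alpha Z(h)/\sqrt n-\mu u(h)-\beta|h|/(\kappa n)\big].$$
This function is convex. It is at most $\alpha^2\kappa L^*/\beta$, by the argument of Step 1 with $\operatorname{Var}Z(h)\le2L^*$. It is at least $-\mu-\beta|h|/\kappa$ for any fixed $h\in A$. So the $\Phi_n$ are Lipschitz near $(1,1)$, uniformly in $n$. Since $\varphi_{rn}(\mu)=\Phi_n(r^{-1/2},r^{-1})$ and $n'/n\to1$, we get $\varphi_{n'}(\mu)-\varphi_n(\mu)\to0$, and likewise at $\lambda$. ∎

*Proof of Theorem 3.4.* Choose a subsequence along which $\varphi_{n_j}$ converges pointwise. The limit $\varphi:[\kappa/2,\infty)\to[0,a]$ is convex, nonincreasing and Lipschitz. Let $f(t)=-\varphi'_+(t+\kappa/2)$. Then $f$ is nonnegative and nonincreasing, and $\int_0^\infty f\le a$. By (11), each limit point $e$ satisfies
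$$
(\lambda-\mu)e\le\varphi(\mu)-\varphi(\lambda)+Ca\delta^2\qquad\text{for all }\mu\ge\kappa/2.
$$

Take $\mu=(1-\delta)\lambda+\kappa/2$. Since $\delta\lambda\ge1+\kappa$, we have $\lambda-\mu\ge\delta\lambda/2$. Convexity gives $\varphi(\mu)-\varphi(\lambda)\le(\lambda-\mu)f((1-\delta)\lambda)$, and dividing by $\lambda-\mu$ proves the upper bound in (6).

For the lower bound, take $\mu=(1+\delta)\lambda+\kappa/2$ and use $\varphi(\lambda)-\varphi(\mu)\ge(\mu-\lambda)f((1+\delta)\lambda)$. ∎

### 5.3 Proof of Theorem 3.3

**Large $\lambda$.** Take $f$ from Theorem 3.4, and let $U(\lambda)$ be the right side of (6). Then $\underline e\le U$ on $[\Lambda_0,\infty)$. A nonincreasing integrable function is $o(1/\lambda)$, so $U(\lambda)=o(1/\lambda)$.

Put $t(\lambda)=(1-\delta(\lambda))\lambda$. On $[\Lambda,\infty)$ we have $t'(\lambda)=1-\frac56\delta(\lambda)\ge1-\delta(\Lambda)$. Also $\int_\Lambda^\infty\delta(\lambda)\,d\lambda/\lambda=6\delta(\Lambda)$. Hence
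$$
\Lambda U(\Lambda)+\int_\Lambda^\infty U\le\frac{t(\Lambda)f(t(\Lambda))+\int_{t(\Lambda)}^\infty f}{1-\delta(\Lambda)}+Ca\delta(\Lambda)\le a(1+C\delta(\Lambda)),\tag{14}
$$
because the numerator is at most $\int_0^\infty f$. This proves (4).

**Small $\lambda$.** Along a subsequence from Lemma 5.1, let $v=\limsup e_m(\lambda)$. By (10) and (9), for almost every $\lambda$,
$$F'(\lambda)\ge\mathrm{KL}(L^*\|L^*+v)\ge\frac{v^2}{2(L^*+v)},$$
so $v\le L^*+4F'(\lambda)$. Every sequence of sample sizes has such a subsequence. The reverse Fatou lemma therefore gives
$$
\limsup_{m\to\infty}\int_0^{\Lambda_0}e_m(\lambda)\,d\lambda\le\Lambda_0L^*+4H(L^*)\le68H(L^*).\tag{15}
$$
Fatou's lemma, (15), and (4) at $\Lambda=\Lambda_0$ prove (3).

**Averaging.** Let $\Lambda>\Lambda_0$. In the same way, Theorem 3.4 and (14) give
$$\limsup_{n\to\infty}\int_{\Lambda_0}^\Lambda e_{\lceil n\lambda^2\rceil}(\lambda)\,d\lambda\le Ca.$$
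A change of variables shows that, uniformly in $M$,
$$\sum_{m\le M}\frac{e_m(\lambda)}m=\int_1^Me_{\lceil n\lambda^2\rceil}(\lambda)\,\frac{dn}n+O(\ln\lambda).$$
Integrate over $\lambda\in[\Lambda_0,\Lambda]$, divide by $\ln M$, and combine with (15). This proves (5). ∎

## 6 Lower Bound Constructions

In each construction the label is a fair bit, the input has one binary coordinate per predictor, and each predictor outputs its coordinate. We can thus prescribe the joint law of the predictors' errors. The errors are independent across predictors, except in Section 6.3. There is always a predictor $h_0$ with error $L^*$ and $\pi(h_0)=1/2$.

### 6.1 All admissible pairs (sufficiency in Theorem 3.1)

A *staircase* consists of numbers
$$0<t_1<\dots<t_k,\qquad 0<p_1<\dots<p_k<L^*,\qquad q_1,\dots,q_k\in[L^*,1)$$
such that, with $p_{k+1}=q_{k+1}=L^*$,
$$
c_i:=\sum_{j=i}^k\frac{H(p_{j+1})-H(p_j)}{t_j}>\mathrm{KL}(p_i\|q_i)\qquad(1\le i\le k).\tag{16}
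$$
We identify it with the pair of functions equal to $(p_i,q_i)$ on $(t_{i-1},t_i)$, where $t_0=0$ and $t_{k+1}=\infty$. Distances between pairs are measured in $L^1(e^{-\lambda}d\lambda)$.

**Staircases approximate every admissible pair.** Given $(p,q)$, take the grid $t_i=(i-V)\Delta$ for $i\le k$, with $V$ uniform on $(0,1)$. Set $(p_i,q_i)=(p(t_i),q(t_i))$. Almost surely (2) holds at all grid points. By continuity of translation in $L^1$, the expected distance from this step function to $(p,q)$ tends to zero as $\Delta\to0$ and $k\Delta\to\infty$. Fix a grid on which (2) holds and the distance is small.

Grid points with $p_i=L^*$ form a final segment and have $q_i=L^*$ by (2). Discard them. At the remaining points, (2) and the monotonicity of $p$ give
$$
\mathrm{KL}(p_i\|q_i)\le\int_{t_i}^\infty\frac{H(p(\mu))-H(p_i)}{\mu^2}\,d\mu\le c_i,
$$
and $c_i>0$. Multiplying all $t_i$ by a factor slightly below one makes (16) strict. A small perturbation then makes the $p_i$ positive and strictly increasing.

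**One staircase at one sample size.** For each $i\le k$, form a block of $\lceil e^{m\mathrm{KL}(p_i\|q_i)}\rceil$ predictors, each with error $q_i$ and length $|h|=c_im$. By (16), their total prior mass tends to zero as $m\to\infty$. By (F2), the best member of block $i$ has training error tending to $p_i$ and score tending to $\lambda c_i+H(p_i)$.

Add any fixed finite set of predictors that contains $h_0$ and has all errors at least $L^*$. Its best member has training and population errors tending to $L^*$, so it acts as block $k+1$ with $c_{k+1}=0$.

The limiting score of block $i$ minus that of block $i+1$ is
$$(H(p_{i+1})-H(p_i))(\lambda/t_i-1).$$
So for $\lambda\in(t_{i-1},t_i)$, block $i$ is selected with probability tending to one. Adding predictors of length at least $m^2$ does not change this, since their scores are at least $\lambda m$. By dominated convergence, the expected error curves converge to the staircase, uniformly over such additions.

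**One problem for all staircases.** List the members of a countable dense set of staircases, each infinitely often. At stage $j$, add the blocks of the $j$th staircase for a sample size $m_j>m_{j-1}$. Choose $m_j$ so large that:

- the new predictors have total mass at most $2^{-j-1}$ and lengths at least $m_{j-1}^2$;
- the curves at sample size $m_j$ are within $1/j$ of the staircase, whichever predictors of length at least $m_j^2$ are added later.

The resulting prior is valid. Every admissible pair is an $L^1$ limit of $(p_m,q_m)$ along a subsequence, and hence an almost everywhere limit along a further one. ∎

### 6.2 Prescribed limiting curves (proof of Theorem 3.5)

The blocks above are designed for isolated sample sizes. To obtain a limit over all $m$, we use infinite families that behave alike at every sample size.

**Lemma 6.1.** *Let $\Gamma\subset[L^*,1/2)\times(0,1]$ be compact and contain a point with first coordinate $L^*$. There is a problem with noise level $L^*$ such that, for every $\lambda>1$, if all minimizers of $K(q,\rho/\lambda)$ over $(q,\rho)\in\Gamma$ have the same first coordinate, then $q_m(\lambda)$ converges to it.*

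*Proof.* Let $(q_i,\rho_i)_{i\ge1}$ be dense in $\Gamma$. For $i,l\ge1$, include a predictor $h_{il}$ with error $q_i$ and
$$
\pi(h_{il})=w_{il}^{1/\rho_i},\qquad w_{il}=\frac{2^{-i-1}}{l(l+1)}.\tag{17}
$$
These masses sum to at most $1/2$.

The $\rho_i$ are bounded away from zero. So (F1) with weights $w_{il}$ gives $s_\lambda(h_{il})\ge K(q_i,\rho_i/\lambda)-o_P(1)$, uniformly over feasible $h_{il}$. Conversely, fix $i$ and let $p\in(0,q_i)$ attain the minimum defining $K(q_i,\rho_i/\lambda)$. By (F2), some $l\le\lceil e^{m\mathrm{KL}(p\|q_i)}\rceil$ has $s_\lambda(h_{il})\le K(q_i,\rho_i/\lambda)+o_P(1)$.

The score of $h_0$ tends to $H(L^*)$, which exceeds the minimum of $K(q,\rho/\lambda)$ over $\Gamma$. So the selected predictor comes from a family whose value of $K$ is within $o_P(1)$ of that minimum. Compactness completes the proof. ∎

We also need a single-crossing property. For $q'<q$ and $\rho,\rho'\in(0,1]$, consider
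$$
\lambda\mapsto K(q,\rho/\lambda)-K(q',\rho'/\lambda),\qquad\lambda>1.\tag{18}
$$
Since $\frac d{d\lambda}K(q,\rho/\lambda)=\gamma(q,\rho/\lambda)/\lambda$, Lemma 4.2(2) shows that (18) has positive derivative at every zero. It therefore has at most one zero, and is negative before that zero and positive after it.

*Proof of Theorem 3.5.* Take $C_1\ge64$ and put $\varepsilon=(1+\kappa)/\Lambda$. Monotonicity and (7) give $f(\lambda)\le a/\lambda$. Also $\kappa=\int_{L^*}^{1/2}\frac{dt}{t(1-t)}\le(\frac12-L^*)/\sigma^2$, so $L^*+f(\Lambda)<1/2$.

**Step functions.** Suppose first that $L^*+f=q_i$ on $[t_{i-1},t_i)$, where
$$\Lambda=t_0<\dots<t_k=\infty,\qquad q_1>\dots>q_k=L^*.$$
Starting from $\rho_1=1$, we choose $\rho_1>\dots>\rho_k>0$ so that the function
$$F(\lambda)=K(q_i,\rho_i/\lambda),\qquad t_{i-1}\le\lambda\le t_i,$$
is well defined and continuous. To see that this is possible, put $G=H(L^*)-F$ on the interval constructed so far. On the $i$th piece, Lemma 4.2 gives
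$$
G(\lambda)\le H(L^*)-K(L^*,\rho_i/\lambda)\le2\kappa a\rho_i/\lambda.\tag{19}
$$
At the starting point it gives
$$
\Lambda G(\Lambda)\ge\kappa ae^{-2\kappa/\Lambda}-\frac{\kappa\Lambda f(\Lambda)}{1-1/\Lambda}\ge\kappa\big(a-\Lambda f(\Lambda)-Ca\varepsilon\big).
$$
Inside the $i$th piece, $\lambda G'=-\gamma(q_i,\rho_i/\lambda)$. By Lemma 4.2(3), $\gamma\le(1+C(1+\kappa)/\lambda)(H(q_i)-F)$. By concavity of $H$, we have $H(q_i)-F\le G+\kappa f\le3\kappa a/\lambda$. Thus
$$
(\lambda G)'=G-\gamma\ge-\kappa f-C(1+\kappa)\kappa a/\lambda^2.
$$
Integrating and using (7), with $C_1$ sufficiently large, yields
$$
\lambda G(\lambda)\ge\kappa\Big(a-\Lambda f(\Lambda)-\int_\Lambda^\infty f-Ca\varepsilon\Big)\ge\kappa a\varepsilon.\tag{20}
$$
In particular, for $i<k$,
$$K(q_{i+1},\rho_i/t_i)<F(t_i)<H(L^*)\le K(q_{i+1},0+),$$
so the required $\rho_{i+1}\in(0,\rho_i)$ exists. Comparing (19) with (20) shows that every $\rho_i\ge\varepsilon/2$.

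Consecutive curves cross at the points $t_i$. By the property of (18), $(q_i,\rho_i)$ minimizes $K(q,\rho/\lambda)$ among these $k$ points whenever $t_{i-1}\le\lambda\le t_i$.

**General $f$.** Choose step functions $f_j\le f$ of the above form that converge to $f$ at its continuity points. They satisfy (7), and they produce finite sets
$$\Gamma_j\subset[L^*,L^*+f(\Lambda)]\times[\varepsilon/2,1].$$
A subsequence converges in Hausdorff distance to a compact set $\Gamma$, which contains a point with first coordinate $L^*$. At each continuity point $\lambda>\Lambda$, continuity of $K$ shows that some minimizer over $\Gamma$ has first coordinate $L^*+f(\lambda)$.

By the property of (18), the first coordinate of any minimizer at a larger parameter is at most that of any minimizer at a smaller one. So for continuity points $\lambda'<\lambda<\lambda''$, every minimizer at $\lambda$ has first coordinate between $L^*+f(\lambda'')$ and $L^*+f(\lambda')$. Letting $\lambda',\lambda''\to\lambda$ shows that this coordinate is unique. Lemma 6.1 completes the proof. ∎

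### 6.3 Multiple descent (proof of Proposition 3.6)

Fix $0<b_1<\dots<b_k<b_{k+1}=L^*$ and a small $\varepsilon>0$. Put $\rho_i=\varepsilon^{2(k-i)}$ and $\lambda_i=\varepsilon\rho_i$. Use $k$ infinite families with the prior (17). On each example, all members of family $i$ err together with probability $b_i$. Otherwise they err independently with probability $\theta_i=(q_i-b_i)/(1-b_i)$. Each member thus has error $q_i$.

At $\lambda=\lambda_i$, the following bounds hold up to $o_P(1)$.

- With probability at least $1-e^{-m}$, one of the first $\lceil m(1-\theta_i)^{-m}\rceil$ members of family $i$ makes only the common errors. Its score is at most $H(b_i)+\varepsilon\ln\frac1{1-\theta_i}$.
- The predictor $h_0$, and every feasible member of a family $j>i$, has score at least $H(b_{i+1})$.
- By (F1) with weights $w_{jl}$, every feasible member of a family $j<i$ has score at least $Q_{\lambda_i/\rho_j}(q_j)\ge Q_{1/\varepsilon}(L^*)$.

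Since $Q_{1/\varepsilon}(L^*)\to H(L^*)$ as $\varepsilon\to0$, for small enough $\varepsilon$ family $i$ is selected at $\lambda_i$ with probability tending to one. ∎

## 7 Summary and Discussion

The worst-case curve $\ell_\lambda$ is exact at each $\lambda$, but no single problem follows it. Along a sparse set of sample sizes, a problem can sustain half of its excess error. Over all sample sizes, a problem has only a finite area of excess error to distribute along the path. For large $\lambda$ this area is asymptotically $a$, and it can be distributed in any nonincreasing shape.

Our description of subsequential curves is complete. Our description of limiting curves is sharp only as $\lambda\to\infty$. We do not characterize them on bounded ranges of $\lambda$, where the Gaussian comparison is too coarse, and we do not determine the best constant in (3). We also do not know whether the exponent $1/6$ in $\delta$ can be improved.

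## A Proof of Lemma 4.2

The function $p\mapsto\mathrm{KL}(p\|q)/x+H(p)$ is strictly convex. Its minimizer $p=p_x\in(0,q)$ solves $H'(p)=H'(q)/(1-x)$, so $K$ is smooth.

**Part 1.** Differentiating at the minimizer gives
$$
\gamma=\frac{\mathrm{KL}(p\|q)}x=K-H(p)>0,\qquad\partial_qK=\frac{q-p}{xq(1-q)}>0.
$$
The upper bound on $\partial_qK$ follows from
$$\frac{q-p}{q(1-q)}\le\int_p^q\frac{dt}{t(1-t)}=H'(p)-H'(q)=\frac{xH'(q)}{1-x}.$$
Finally, $H(p)\le K\le H(q)$, and $p\to q$ as $x\to0$.

**Part 2.** Put $\beta=H'(p)$, $\beta_0=H'(q)$ and $B(t)=\ln(1+e^{-t})$. Then
$$H(p)=p\beta+B(\beta),\qquad \mathrm{KL}(p\|q)=p\beta_0+B(\beta_0)-H(p),\qquad x=\frac{\beta-\beta_0}\beta.$$
Hence
$$
K=\frac{\beta B(\beta_0)-\beta_0B(\beta)}{\beta-\beta_0}.
$$
This is the value at zero of the secant of the strictly convex function $B$ through $0<\beta_0<\beta$. It is strictly decreasing in each of $\beta_0$ and $\beta$, and so strictly increasing in each of $q$ and $p$. If $K$ is held fixed and $q$ decreases, then $p$ increases and $\gamma=K-H(p)$ decreases.

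**Part 3.** We have $\partial_x(xK)=K-\gamma=H(p_x)$, so $xK=\int_0^xH(p_y)\,dy$. Let
$$g(y)=-\frac d{dy}H(p_y)=\frac{H'(q)^2\,p_y(1-p_y)}{(1-y)^3}.$$
Then
$$
H(q)-K=\frac1x\int_0^x(x-y)g(y)\,dy,\qquad\gamma=\frac1x\int_0^xy\,g(y)\,dy.
$$
The function $\ln(p(1-p))$ is 1-Lipschitz in $H'(p)$, and $H'(p_y)-H'(q)\le2\kappa x$ for $y\le x$. So on $[0,x]$, the ratio of $g(y)$ to $H'(q)^2q(1-q)$ lies in $[e^{-2\kappa x},(1-x)^{-3}]$. The claim follows. ∎

## B Proof of Lemma 5.2

By monotone convergence it suffices to treat a finite subset of $A$, which we again call $A$. Put $r=\min_h(b(h)+|h|)$ and $\theta=\eta^{-1/3}$, so that $\theta\ge1$ and $\theta\eta\le1$. For $v\in\mathbb R^A$ define
$$
M(v)=\max_h\,(v_h-b(h)-|h|),\qquad\Psi(v)=\frac1\theta\ln\sum_he^{\theta(v_h-b(h)-|h|)}.
$$

**Smoothing.** The prior controls the smoothing error, regardless of the size of $A$:
$$
M(v)\le\Psi(v)\le\Big(1-\frac1\theta\Big)M(v)+\frac1\theta\ln\sum_h\pi(h)e^{v_h}.
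$$
Let $v$ be either $\eta\sum_i\xi_i$ or $\eta\sqrt mZ$. In both cases
$$\mathbb Ee^{v_h}\le e^{m\eta^2L(h)/2}\le e^{m\eta^2L^*}.$$
For the first case this uses $\ln\mathbb Ee^{\eta\xi_1(h)}\le L(h)(e^{-\eta}-1+\eta)$. Also $\mathbb EM(v)\ge-r$, because $v$ is centered. By Jensen's inequality,
$$
0\le\mathbb E\Psi(v)-\mathbb EM(v)\le\frac{m\eta^2L^*+r}\theta\le m\eta^{7/3}L^*+r.\tag{21}
$$

**Replacement.** Replace $\xi_1,\dots,\xi_m$, one at a time, by independent copies $Z_1,\dots,Z_m$ of $Z$. At step $i$, condition on $v$, the sum of the other $m-1$ terms multiplied by $\eta$. For $\zeta\in\{\xi_i,Z_i\}$, put $\omega(t)=\Psi(v+t\eta\zeta)$ for $t\in[0,1]$. The two choices of $\zeta$ have the same mean and covariance. So $\omega(0)$, $\omega'(0)$ and $\omega''(0)$ have the same expectations under both.

Let $w_t$ be the probability vector proportional to $e^{\theta(v_h+t\eta\zeta_h-b(h)-|h|)}$. Note that $w_0$ does not depend on $\zeta$. The derivative $\omega'''(t)$ is $\theta^2\eta^3$ times the third central moment of $\zeta_h$ under $h\sim w_t$. With $\bar\zeta=\sum_hw_0(h)\zeta_h$, Jensen's inequality gives $w_t(h)\le w_0(h)e^{t\theta\eta(\zeta_h-\bar\zeta)}$. Therefore
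$$
|\omega'''(t)|\le8\theta^2\eta^3\sum_hw_0(h)\,|\zeta_h|^3e^{|\zeta_h-\bar\zeta|}.
$$
The sum has expectation at most $CL^*$ in both cases.

- For $\zeta=\xi_i$, we have $|\zeta_h|\le1$ and $\mathbb E\zeta_h^2\le2L^*$.
- For $\zeta=Z_i$, both $\zeta_h$ and $\zeta_h-\bar\zeta$ are centered Gaussians, with variances at most $2L^*$ and $1$ respectively. Cauchy–Schwarz gives the bound $C(L^*)^{3/2}$.

By Taylor's theorem, the $m$ replacements change $\mathbb E\Psi$ by at most $Cm\theta^2\eta^3L^*=Cm\eta^{7/3}L^*$. Together with (21), this proves the lemma. ∎
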